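\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\bo}[1]{\boldsymbol{#1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}

\begin{document}

\title{A Correction and a Simple Proof for the Additive Model Test with Discrete or Categorical Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Discrete predictors in an additive model can be tested by comparing the residual sums of squares of two backfitted models. The main theorem of Mandal (2019) asserts that this generalized likelihood ratio statistic converges under the null hypothesis to a weighted sum of chi-square variables. That theorem is false as stated: the weights are wrong, and its conditions allow the statistic to diverge. In this paper, the corrected theorem is proved by a short projection argument. If the model is identifiable, and either the predictors are independent of the covariates or the covariates are undersmoothed, then the limit is an ordinary chi-square law. The predictors may depend on one another, as may the covariates, and the local polynomials may have any degree. One identity covers the goodness-of-fit test, the model utility test and their local power. Two examples show why the corrections are needed.
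\end{abstract}

\section{Introduction}

An additive model writes a regression function as a sum of functions of one variable each. The components are commonly estimated by the backfitting method of \citet{BHT}. For local polynomial smoothers, \citet{OR97} and \citet{O00} analyzed the estimators through entrywise expansions of products of smoother matrices. \citet{OR99} obtained a root-$n$ consistent estimator of a parametric part by undersmoothing, the need for which goes back to \citet{Rice} and \citet{Speckman}.

The generalized likelihood ratio (GLR) test of \citet{FZZ} was carried over to additive models by \citet{FJ}. For hypotheses on a parametric part, chi-square limits were obtained by \citet{FH} in varying-coefficient models and by \citet{WL} in partially linear additive models. These are the results closest to ours, but they concern profile least squares, which gives a different statistic. \citet{Mandal} studied the statistic based on backfitting, with discrete predictors. Theorem 1 of that paper gives a weighted chi-square limit whose weights depend on the design. All our references are to the arXiv text of June 2019.

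That theorem cannot be proved as printed, because it is false. In this paper, we give two counterexamples and prove the corrected statement for the same model, hypothesis, estimators and statistic. We add an identifiability condition and a bias condition, and we drop two of the original assumptions.

The proof shows that the residual matrix of the covariates acts asymptotically as an orthogonal projection. The theorem then follows by completing a square, as in the analysis of covariance. This removes the entrywise expansions of matrix products, the recursion over components, the separate treatment of the two kinds of hypothesis and the eigenvalue calculation. Apart from textbook facts, the only result quoted is the matrix Bernstein inequality.

Several ideas are borrowed. Compactness of conditional expectations was used for additive models by \citet{BF} and \citet{MLN}. Deducing the stability of a discretized equation from compactness is a standard device of numerical analysis \citep{Anselone,Vainikko}. Matrix concentration was used to compare empirical and population inner products by \citet{CDL}, among others. The residual of a predictor after projection on the additive functions appears in the efficient score of \citet{YMP}.

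Sections 2 and 3 describe the models. Section 4 states the results, Section 5 gives the counterexamples, and Section 6 discusses the scope of the correction. The conditions are listed in Appendix A, the estimators are defined in Appendix B, and the proofs are in Appendix C.

\section{The Nonparametric Additive Model}

We observe $n$ independent copies of $(Y,\bo X,\bo Z)$, where
\[
Y=\alpha+\sum_{p=1}^P m_p(X_p)+\sum_{q=1}^Q m_{P+q}(Z_q)+\epsilon \tag{2.1}
\]
and each component has mean zero. The predictor $X_p$ has $k_p<\infty$ levels. The covariates $Z_q$, which are not under test, may be discrete or continuous.

We write $L^2$ for the square integrable functions of one observation, with norm $\|\cdot\|$. A member of $L^2$ also stands for the vector of its $n$ sample values. On $\mathbb R^n$ we use $\ip uv=n^{-1}u^Tv$ and the corresponding norm $\|\cdot\|_n$. The Euclidean norm is $|\cdot|$, and matrices carry the operator norm.

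\section{The Semiparametric Additive Model}

Any of the covariate components in (2.1) may be modeled as polynomials of given degrees. Call a covariate \emph{smoothed} if it is continuous and is not modeled in this way. Number the covariates so that the smoothed ones are $Z_1,\dots,Z_J$, where $J\ge0$, and put
\[
\mu_j=m_{P+j}(Z_j),\qquad \mu=\mu_1+\dots+\mu_J .
\]
For $1\le j\le J$, let $\cH_j\subset L^2$ consist of the functions of $Z_j$ with mean zero. Let $\cH_0$ be spanned by the constants, the monomials used for the polynomial covariates, and the level indicators of the other discrete covariates. This space is finite-dimensional and its members are bounded. The covariate effects range over
\[
\cA=\cH_0+\cH_1+\dots+\cH_J .
\]

\section{The Generalized Likelihood Ratio Test}

Fix $0\le P_1\le P$ and degrees $0<r_p<k_p-1$ for $p\le P_1$. The null hypothesis is
\[
H_0:\ m_p\text{ is a polynomial of degree at most }r_p\ (p\le P_1),\qquad m_p=0\ (p>P_1).
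\]
The case $P_1=P$ is the goodness-of-fit test, and $P_1=0$ is the model utility test. The finite-dimensional parts of the null and the unconstrained model are
\begin{align*}
\cL_0&=\cH_0+\operatorname{span}\{X_p^s:\ p\le P_1,\ 1\le s\le r_p\},\\
\cL_1&=\cH_0+\operatorname{span}\{\text{level indicators of }X_1,\dots,X_P\}.
\end{align*}
Put $\nu=\dim\cL_1-\dim\cL_0$, with dimensions taken in $L^2$. Let $RSS_0$ and $RSS_1$ be the residual sums of squares after backfitting the two models. The GLR statistic is
\[
\lambda_n=\frac{n(RSS_0-RSS_1)}{RSS_1}.
\]

\subsection{Asymptotic Distribution}

We first recall the original claim. Let $c_p$ be the vector of square roots of the level probabilities of $X_p$. Let $\Sigma_1$ be block diagonal, with blocks $I_{k_p-r_p-1}$ for $p\le P_1$ and $I_{k_p}-c_pc_p^T$ for $p>P_1$. Let $G_p$ have the columns $X_p^s$, where $r_p<s<k_p$ if $p\le P_1$ and $0\le s<k_p$ otherwise. Let $\Sigma_2$ have the blocks
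\[
\lim_{n\to\infty}(G_p^TG_p)^{-1/2}G_p^TG_{p'}(G_{p'}^TG_{p'})^{-1/2}.
\]
Theorem 1 of \citet{Mandal} assumes (C1)--(C8) of Appendix A and a nonsingular limiting Gram matrix for the polynomial terms of the null model. It asserts that the null limit of $\lambda_n$ is
\[
\textstyle\sum_i\omega_iV_i^2, \tag{4.1}
\]
where the $V_i$ are independent standard normal variables and the $\omega_i$ are the nonzero eigenvalues of $\Sigma_1\Sigma_2\Sigma_1$. The corrected statement is as follows.

\begin{theorem}\label{thm:null}
Assume (C1)--(C7), (I) and (B) of Appendix A. With probability tending to one, the backfitting equations of each model are solvable and determine its residuals uniquely. Under $H_0$, the statistic $\lambda_n$ converges in distribution to $\chi^2_\nu$.
\end{theorem}

Condition (I) says that the smoothed components are identifiable. Condition (B) controls the bias. It places no restriction on the bandwidths if $\bo X$ is independent of $\bo Z$, and none on the dependence if the covariates are undersmoothed. Both conditions are vacuous when $J=0$.

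\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{thm:null}, the law (4.1) is the null limit if and only if $\Sigma_1\Sigma_2\Sigma_1$ is idempotent of rank $\nu$. If $\cH_0$ and the $P$ spaces of centered functions of a single predictor form a direct sum, then
\[
\nu=\sum_{p\le P_1}(k_p-r_p-1)+\sum_{p>P_1}(k_p-1).
\]
\end{corollary}

This is the chi-square law that Corollary 1 of \citet{Mandal} states for pairwise independent predictors. Independence among the predictors is therefore not needed for the Wilks phenomenon.

\subsection{Power Function}

Fix $m^*=\sum_p m_p^*(X_p)$. Let $H_1$ be the alternative obtained by adding $n^{-1/2}m^*$ to a regression function that satisfies $H_0$.

\begin{theorem}\label{thm:power}
Assume (C1)--(C7), (I) and (B). Under $H_1$, the limit of $\lambda_n$ is noncentral $\chi^2_\nu$ with noncentrality $\sigma^{-2}\inf\{\|m^*-g\|^2: g\in\cL_0+\cA\}$.
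\end{theorem}

\section{Counterexamples}

Both examples satisfy every assumption of the original theorem. In both, $P_1=0$ and $\epsilon$ is standard normal and independent of the regressors.

\begin{example}[The weights are wrong]\label{ex:weights}
Let $P=2$, $Q=0$ and $Y=\epsilon$. Let $X_1,X_2$ take the values $\pm1$, with means zero and $E(X_1X_2)=1/2$. Backfitting is then least squares on $1,X_1,X_2$. Given any design of full rank, $(n-3)\lambda_n/(2n)$ has the $F_{2,n-3}$ law. Hence $\lambda_n$ converges to $\chi^2_2$, which has variance $4$.

On the other hand, the off-diagonal block of $\Sigma_2$ is $\operatorname{diag}(1,1/2)$, and both blocks of $\Sigma_1$ equal $uu^T$ with $u=(1,-1)^T/\sqrt2$. The weights are $1\pm3/4$, so (4.1) has variance $25/4$. Section 4.4 of \citet{Mandal} defines $\Sigma_2$ with level indicators in place of powers. That version gives the weights $1\pm1/2$ and variance $5$, so it fails too.
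\end{example}

The error enters in Lemma 4 of that paper, which replaces the joint smoother by the sum of the marginal smoothers. The step rests on its Lemma 3, which assumes pairwise independence.

\begin{example}[The bias must be controlled]\label{ex:bias}
Let $P=Q=J=1$. Let $Z$ be uniform on $[-1,1]$, and let $X=\pm1$ with $E(X\mid Z)=Z$. Put $Y=\mu+\epsilon$ with $\mu=Z^3-3Z/5$. Then $E(\mu\mid X=\pm1)=E\{\mu(1\pm Z)\}=0$, so (C8) holds. Use a local linear smoother with a symmetric kernel, and put $\kappa=\int u^2K(u)\,du$. We show in Appendix C that, for every bandwidth $h$ satisfying (C5),
\[
\lambda_n=\xi^2-\tfrac32\kappa^2nh^4+o_p(1+nh^4), \tag{5.1}
\]
where $\xi$ is asymptotically standard normal. The claimed limit is $\chi^2_1$, and it is correct if and only if $nh^4\to0$. For the usual choice $h=n^{-1/5}$, the statistic tends to $-\infty$ in probability. Negative values are possible because backfitting does not minimize the residual sum of squares.
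\end{example}

\section{Discussion}

Under (I) and (B), the test should be calibrated by a chi-square table, whatever the dependence among the predictors. These two conditions cover the setting of Lemma 3 of \citet{Mandal}: they hold when all regressors are pairwise independent and the bandwidths are of a common order. Example \ref{ex:bias} shows that (B) cannot be omitted, and that its undersmoothing rate is sharp for local linear smoothers. We do not claim that (I) and (B) are necessary for each individual design. When (B) fails, expansion (C.6) below remains valid and displays the bias terms. As in the original paper, the estimators are the solutions of the backfitting equations; convergence of the iterative algorithm is a separate question.

\section*{Appendix A: Regularity Conditions}

Conditions (C1)--(C7) are those of \citet{Mandal}, with the usual conventions made explicit. These conventions are that the kernel is a two-sided density, supports are intervals, discrete variables have finitely many levels, bandwidths are nonrandom, and error moments are conditional on the regressors. Let $h_j$ and $d_j\ge0$ be the bandwidth and the local polynomial degree used for $Z_j$.

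\begin{enumerate}
\item[(C1)] Each discrete regressor has finitely many levels, all of positive probability.
\item[(C2)] $K$ is a Lipschitz probability density with mass on both sides of $0$. Its support is bounded, and we scale it to lie in $[-1,1]$.
\item[(C3)] Each continuous $Z_q$ is supported on a compact interval $\Omega_q$, on which its density $f_q$ is Lipschitz and positive.
\item[(C4)] Any two continuous covariates have a joint density $f_{qq'}$ that is Lipschitz on $\Omega_q\times\Omega_{q'}$.
\item[(C5)] $h_j\to0$ and $nh_j/\log n\to\infty$ for $1\le j\le J$.
\item[(C6)] $m_{P+j}$ has $d_j+1$ bounded continuous derivatives for $1\le j\le J$.
\item[(C7)] $E(\epsilon\mid\bo X,\bo Z)=0$ and $E(\epsilon^2\mid\bo X,\bo Z)=\sigma^2\in(0,\infty)$.
\end{enumerate}

The original condition (C8) is $E\{m_{P+q}(Z_q)\mid X_p\}=0$ for all $p,q$. We use neither (C8) nor the assumption on the Gram matrix. Put $h=\min_jh_j$ and $\rho=\max_jh_j^{d_j+1}$, with $h=1$ and $\rho=0$ if $J=0$. The two added conditions are the following.

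\begin{enumerate}
\item[(I)] If $\ell+g_1+\dots+g_J=0$ almost surely, with $\ell\in\cL_1$ and $g_j\in\cH_j$, then $g_1=\dots=g_J=0$.
\item[(B)] At least one of the following holds:
\begin{enumerate}
\item[(B1)] $\bo X$ is independent of $\bo Z$;
\item[(B2)] each $X_p$ is independent of each $Z_q$, and $\rho^2/h\to0$;
\item[(B3)] $n\rho^2\to0$.
\end{enumerate}
\end{enumerate}
The rate in (B2) is automatic for bandwidths of a common order.

\section*{Appendix B: Backfitting Estimators}

For $1\le j\le J$, let $\pi(u)=(1,u,\dots,u^{d_j})^T$ and $e_1=(1,0,\dots,0)^T$. The local polynomial smoother $S_j$ has $(i,l)$ entry $n^{-1}w_j(Z_{ji},Z_{jl})$, where
\[
w_j(z,t)=\frac1{h_j}\,e_1^T\Gamma_j(z)^{-1}(K\pi)\Big(\frac{t-z}{h_j}\Big),\qquad
\Gamma_j(z)=\frac1{nh_j}\sum_{l=1}^n(K\pi\pi^T)\Big(\frac{Z_{jl}-z}{h_j}\Big).
\]
It reproduces polynomials in $Z_j$ of degree at most $d_j$. Its centered version is $T_j=(I-\bo1\bo1^T/n)S_j$, and $T_j\bo1=0$.

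The other components are fitted by level means or by least squares. The backfitting equation of such a component says that it lies in a given span and that the residual is orthogonal to that span. The intercept is a component of this kind. All of them can therefore be merged into one component $g_0$, and the equations for a response $y$ become
\[
g_j+T_j\sum_{k\ne j}g_k=T_jy,\qquad j=0,1,\dots,J, \tag{B.1}
\]
with residual $e=y-\sum_jg_j$. Here $T_0$ is the least squares projection on $\cL_0$ for the null model, and on $\cL_1$ for the unconstrained model.

We express both fits through the fit on the covariates alone. \emph{From now on, $T_0$ is the least squares projection on $\cH_0$.} Let $M$ be the block matrix on the left of (B.1). When $M$ is invertible, write $g_j=W_jy$ and $R=I-\sum_jW_j$. These matrices depend only on the covariates.

Suppose that $\cH_0$ is enlarged by the columns of a matrix $\bo D$. Separating their contribution $\bo D\theta$ from $g_0$, we see that the equations of the larger model are equivalent to
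\[
e=R(y-\bo D\theta),\qquad \bo D^Te=0. \tag{B.2}
\]
Thus $\theta=(\bo D^TR\bo D)^{-1}\bo D^TRy$ whenever the inverse exists. This formula is standard; see \citet{OR99}.

\section*{Appendix C: Proofs}

We assume (C1)--(C7) and (I) throughout. Let $\Pi_j$ be the orthogonal projection of $L^2$ on $\cH_j$. Then
\[
\Pi_j:\cH_k\to\cH_j\ \text{ is compact for }j\ne k. \tag{C.1}
\]
Indeed, it has finite rank if $j$ or $k$ is $0$. Otherwise it is an integral operator with the bounded kernel $f_{jk}/(f_jf_k)$, and so is Hilbert--Schmidt.

Let $A:\bigoplus_j\cH_j\to L^2$ be the addition map. It is injective by (I), and $A^*A$ is the identity plus a compact operator by (C.1). So $A$ is bounded below, and its range $\cA$ is closed. Let $\Pi$ be the orthogonal projection on $\cA$.

Put $N=\lceil\{n/(h\log n)\}^{1/2}\rceil$, so that $Nh\to\infty$ and $N\log n/n\to0$. For $j\ge1$, cut $\Omega_j$ into $N$ intervals of equal probability, called cells. Their lengths are of exact order $1/N$. Let $\cV_j$ consist of the functions of $Z_j$ that are constant on cells, and let $\cC_j$ be the dense subspace of continuous functions in $\cH_j$. Put $\cV_0=\cC_0=\cH_0$.

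\begin{lemma}\label{lem:gram}
Almost surely, $\ip ab-E(ab)\to0$ uniformly over $a\in\cV_j$ and $b\in\cV_k$ with $\|a\|,\|b\|\le1$, for all $0\le j,k\le J$.
\end{lemma}

\begin{proof}
We use the matrix Bernstein inequality \citep[Theorem 1.4, applied with both signs]{Tropp}. For independent symmetric $t\times t$ matrices $A_i$ with $EA_i=0$ and $\|A_i\|\le L$, it states that
\[
\Pr\Big(\Big\|\sum_iA_i\Big\|\ge x\Big)\le2t\exp\Big(\frac{-x^2/2}{\|\sum_iEA_i^2\|+Lx/3}\Big),\qquad x>0.
\]
Stack orthonormal bases of $\cV_0,\dots,\cV_J$ into a vector $\zeta$, using $\sqrt N$ times the cell indicators for $j\ge1$. Both the dimension of $\zeta$ and $|\zeta|^2$ are $O(N)$, and $\|E\zeta\zeta^T\|\le J+1$. For $A_i=\zeta_i\zeta_i^T-E\zeta\zeta^T$, both $L$ and $\|EA_i^2\|$ are therefore $O(N)$. With $x=n\eta$ and fixed $\eta>0$, the bound is $O(N)\exp(-c_\eta n/N)$ for some $c_\eta>0$. This is summable, and the Borel--Cantelli lemma applies.
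\end{proof}

The next lemma collects elementary properties of a single smoother.

\begin{lemma}\label{lem:smoother}
Let $T$ be $T_j$ or $T_j^T$, where $0\le j\le J$. On the event of Lemma \ref{lem:gram}:
\begin{enumerate}
\item[(a)] $\|T\|=O(1)$, and the $\|\cdot\|_n$-distance from $Tv$ to $\cV_j\cap\cH_j$ tends to $0$ uniformly over $\|v\|_n\le1$;
\item[(b)] $\|T\psi-\psi\|_n\to0$ for every $\psi\in\cC_j$, and $\|S_j\mu_j-\mu_j\|_n=O(\rho)$ if $j\ge1$.
\end{enumerate}
Moreover,
\begin{enumerate}
\item[(c)] $\|T\phi\|_n=O_p\{(nh)^{-1/2}\}$ for every $\phi\in L^2$ orthogonal to $\cA$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j=0$, (a) and (b) are immediate. Part (c) holds because $\phi$ has sample inner products $O_p(n^{-1/2})$ with an orthonormal basis of $\cH_0$, whose sample Gram matrix tends to $I$.

Let $j\ge1$. By Lemma \ref{lem:gram}, each cell contains $(1+o(1))n/N$ observations, uniformly over cells. In particular, an interval of length $4h_j$ contains $O(nh_j)$ observations. Let $F$ be Lipschitz and vanish outside $[-1,1]$. Since the cells have length $o(h_j)$, summing cell by cell gives
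\[
\frac1{nh_j}\sum_lF\Big(\frac{Z_{jl}-z}{h_j}\Big)=f_j(z)\int_{z+h_ju\in\Omega_j}F(u)\,du+o(1), \tag{C.2}
\]
uniformly in $z\in\Omega_j$. The range of integration contains $[0,1]$ or $[-1,0]$. Taking $F=K\pi\pi^T$ shows that $\Gamma_j(z)^{-1}$ is uniformly bounded. Also, $\Gamma_j$ has Lipschitz constant $O(h_j^{-1})$. Hence $w_j$ is $O(h_j^{-1})$, has Lipschitz constant $O(h_j^{-2})$ in each argument, and vanishes for $|z-t|>h_j$.

(a) The norm of a matrix is at most the largest of its absolute row and column sums, so $\|S_j\|=O(1)$. By the same bound, rounding either argument of $w_j$ to the midpoint of its cell changes $S_j$ by $O\{(Nh_j)^{-1}\}=o(1)$ in norm. Rounding the first argument puts the range of $S_j$ in $\cV_j$, and rounding the second does the same for $S_j^T$. So $Tv$ is within $o(1)$ of some $a\in\cV_j$. Now $Tv$ has sample mean zero, because $T_j\bo1=T_j^T\bo1=0$. Lemma \ref{lem:gram} then gives $Ea=o(1)$, and we replace $a$ by $a-Ea$.

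(b) The rows of $S_j$ sum to $1$. Consider a column $l$ for which $Z_{jl}$ is at least $2h_j$ from the ends of $\Omega_j$, and put $\Gamma=\int K\pi\pi^T$. By (C.2), its sum is $e_1^T\Gamma^{-1}\int K\pi+o(1)=1+o(1)$, uniformly in $l$. The other columns form a fraction $O(h_j)$ of the total and have bounded sums. Uniform continuity of $\psi$ now gives $\|S_j\psi-\psi\|_n\to0$ and $\|S_j^T\psi-\psi\|_n\to0$. Centering is negligible, since the sample mean of $\psi$ tends to $0$. The bound for $\mu_j$ follows from Taylor's theorem and the reproduction of polynomials, and it holds in each coordinate.

(c) Here $E(\phi\mid Z_j)=0$. Each row and each column of $S_j$ has sum of squares $O\{(nh_j)^{-1}\}$. Given the sample of $Z_j$, the means of $\|S_j\phi\|_n^2$ and $\|S_j^T\phi\|_n^2$ are thus at most
\[
O\{(nh_j)^{-1}\}\cdot n^{-1}\sum_lE(\phi_l^2\mid Z_{jl})=O_p\{(nh)^{-1}\}.
\]
Apply Markov's inequality. The sample mean of $\phi$ is $O_p(n^{-1/2})$, so centering preserves the bound.
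\end{proof}

\begin{lemma}\label{lem:stable}
Almost surely, $M$ is invertible for all large $n$ and $\|M^{-1}\|=O(1)$.
\end{lemma}

\begin{proof}
Fix a sample sequence in the event of Lemma \ref{lem:gram}, and suppose that the claim fails. Along a subsequence there are vectors $g_0,\dots,g_J$ with $\max_j\|g_j\|_n\to1$ and
\[
\Big\|g_j+T_j\sum_{k\ne j}g_k\Big\|_n\to0\quad\text{for every }j. \tag{C.3}
\]
By Lemma \ref{lem:smoother}(a), we may change each $g_j$ by $o(1)$ so that $g_j\in\cV_j\cap\cH_j$. These functions are bounded in $L^2$ by Lemma \ref{lem:gram}. Along a further subsequence, they have weak limits $g_j^\infty\in\cH_j$.

Take the inner product of the vector in (C.3) with $\psi\in\cC_j$. Lemma \ref{lem:smoother}(b) gives $\ip\psi{\sum_kg_k}\to0$. Since $\psi$ is uniformly within $o(1)$ of $\cV_j$, Lemma \ref{lem:gram} gives $E(\psi\sum_kg_k^\infty)=0$. Thus $\sum_kg_k^\infty$ is orthogonal to every $\cH_j$, and hence to itself. By (I), every $g_k^\infty$ is zero.

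By (C.1), it follows that $\|\Pi_jg_k\|\to0$ for $j\ne k$. Choose $a\in\cV_j\cap\cH_j$ within $o(1)$ of $T_j^TT_jg_k$. Then $\|a\|=O(1)$, and
\[
\|T_jg_k\|_n^2=\ip a{g_k}+o(1)=E(a\,\Pi_jg_k)+o(1)\to0.
\]
Now (C.3) forces $\|g_j\|_n\to0$ for every $j$, a contradiction.
\end{proof}

We may thus ignore the event that $R$ is undefined. It depends only on the covariates, and its probability tends to zero.

\begin{lemma}\label{lem:proj}
Let $R'$ be $R$ or $R^T$. Almost surely $\|R'\|=O(1)$ and, uniformly in $v$,
\[
\|v-R'v\|_n\le O(1)\sum_k\|T_k'v\|_n,\qquad \|R'v\|_n\le O(1)\,\|v-T_j'v\|_n \tag{C.4}
\]
for each $j$, where $T_j'$ is $T_j$ or $T_j^T$ respectively. Consequently, for every $\phi\in L^2$,
\[
\|R'\phi-(\phi-\Pi\phi)\|_n=o_p(1).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:stable} and (B.1), the $W_j$ and $R$ are bounded, and the first inequality holds for $R$. The tuple with $v$ in place $j$ and zeros elsewhere satisfies (B.1) for $y=v$, except for an error $v-T_jv$ in equation $j$. Subtracting the exact solution gives
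\[
Rv=\sum_k\delta_k,\quad\text{where }M\delta=(0,\dots,0,\,v-T_jv,\,0,\dots,0). \tag{C.5}
\]
This proves the second inequality for $R$. Next, (B.1) says that $W_j=T_j(R+W_j)$, so
\[
I-R=\sum_kT_k(R+W_k),\qquad R=(I-T_j)(R+W_j).
\]
Transposing these identities gives both inequalities for $R^T$.

By (C.4) and Lemma \ref{lem:smoother}, the last assertion holds when $\phi$ is orthogonal to $\cA$ and when $\phi\in\cC_j$. Sums of such functions are dense in $L^2$. The general case follows from $\|R'\|=O(1)$ and the law of large numbers.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:null}]
\emph{Step 1: a basis.} Choose a basis $D_1,\dots,D_{t+\nu}$ of $\cL_1$ modulo $\cH_0$ whose first $t$ members form a basis of $\cL_0$ modulo $\cH_0$. Take each $D_s$ to be a sum of centered functions of single predictors. Condition (I) gives $\cL_1\cap\cA=\cH_0$, so the functions $U_s=D_s-\Pi D_s$ are linearly independent. After a triangular change of basis, we may assume that they are orthonormal. By Lemma \ref{lem:proj}, each of
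\[
RD_s,\qquad R^TD_s,\qquad R^TRD_s
\]
is within $o_p(1)$ of $U_s$ in $\|\cdot\|_n$.

Let the columns of $\bo D$ be the first $t$ of the $D_s$ for the null model, and all of them for the unconstrained model. Define $\bo U$ in the same way. In either case, $n^{-1}\bo D^TR\bo D$ and $n^{-1}\bo D^TR^TR\bo D$ tend to $I$ in probability. So (B.2) has a unique solution with probability tending to one.

\emph{Step 2: completing the square.} By (C.4), $R$ annihilates $\cH_0$. It follows from (B.2) that subtracting a member of $\cL_0$ from the response changes neither residual. Under $H_0$ we may therefore take $y=\mu+\epsilon$. Put
\[
\xi=n^{-1/2}\bo U^T\epsilon,\qquad b=n^{-1/2}\bo D^TR\mu,\qquad c=n^{-1/2}\bo D^TR^TR\mu .
\]
By the central limit theorem, $\xi$ converges to $N(0,\sigma^2I)$. If a vector $v$ depends only on the regressors, then $n^{-1/2}v^T\epsilon$ has conditional mean $0$ and variance $\sigma^2\|v\|_n^2$. Step 1 thus gives
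\[
n^{-1/2}\bo D^TRy=\xi+b+o_p(1),\qquad n^{-1/2}\bo D^TR^TRy=\xi+c+o_p(1).
\]
Hence $\sqrt n\,\theta=\xi+b+o_p(1+|b|)$. Since $e=Ry-R\bo D\theta$,
\begin{align*}
|Ry|^2-|e|^2&=2\theta^T\bo D^TR^TRy-|R\bo D\theta|^2\\
&=|\xi+c|^2-|b-c|^2+o_p(1+|b|^2+|c|^2). \tag{C.6}
\end{align*}

\emph{Step 3: the bias.} Let $\beta_j=(I-\bo1\bo1^T/n)(\mu_j-S_j\mu_j)$. Then $\|\beta_j\|_n=O(\rho)$ by Lemma \ref{lem:smoother}(b). Apply (C.5) to each $\mu_j$ minus its sample mean, and add. This gives
\[
R\mu=\sum_k\delta_k,\quad\text{where }M\delta=(0,\beta_1,\dots,\beta_J). \tag{C.7}
\]
So $\|\delta_k\|_n$ and $\|R\mu\|_n$ are $O(\rho)$, and $b$ and $c$ are $O_p(\sqrt n\rho)$. Under (B3), both are $o_p(1)$.

Under (B1), condition on the covariates. The coordinates of $b$ and $c$ then have mean zero and variance $O(\rho^2)$, so again both are $o_p(1)$.

Under (B2), $D_s$ is orthogonal to $\cA$. By (C.7),
\[
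\ip{D_s}{R\mu}=\sum_{j=1}^J\ip{D_s}{\beta_j}-\sum_{j=0}^J\sum_{k\ne j}\ip{T_j^TD_s}{\delta_k}.
\]
Given the sample of $Z_j$, the term $\ip{D_s}{\beta_j}$ has mean zero and variance $O(\rho^2/n)$. The double sum is $O_p\{\rho(nh)^{-1/2}\}$ by Lemma \ref{lem:smoother}(c). The same lemma and (C.4) give $\|RD_s-D_s\|_n=O_p\{(nh)^{-1/2}\}$. Hence $b$ and $c-b$ are $O_p(\rho h^{-1/2})=o_p(1)$.

\emph{Step 4: conclusion.} For each model, (C.6) now reads $|Ry|^2-|e|^2=|\xi|^2+o_p(1)$. Subtraction gives
\[
RSS_0-RSS_1=\sum_{s=t+1}^{t+\nu}\xi_s^2+o_p(1).
\]
Finally, $e=R\epsilon+R\mu-R\bo D\theta$. Here $\|R\mu\|_n=O(\rho)$ and $\theta=O_p(n^{-1/2}+\rho)$. Since $\Pi\epsilon=0$, Lemma \ref{lem:proj} gives $\|R\epsilon-\epsilon\|_n=o_p(1)$. So $RSS_1/n\to\sigma^2$ in probability, even without (B). Slutsky's theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By comparing moment generating functions, (4.1) has the $\chi^2_\nu$ law exactly when $\prod_i(1-2\omega_ix)=(1-2x)^\nu$ for all small $x$. This means that there are $\nu$ weights, all equal to $1$. The formula for $\nu$ is a count of dimensions.
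\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
Write $m^*=\sum_s\gamma_sD_s$ modulo $\cH_0$. By Step 1, adding $n^{-1/2}m^*$ to $y$ replaces $\xi_s$ by $\xi_s+\gamma_s$ in Steps 2 and 4, and changes nothing else. The sum $\sum_{s>t}\gamma_s^2$ is the squared distance from $m^*$ to $\cL_0+\cA$.
\end{proof}

\begin{proof}[Proof of (5.1)]
Condition (I) holds because $X$ is not a function of $Z$. We have $t=0$ and $\nu=1$, with $D_1=X/\tau$, $U_1=(X-Z)/\tau$ and $\tau^2=2/3$. The solution of (C.7) is $\delta=(0,\beta_1)$, so $R\mu=\beta_1$.

The function $\mu(x)$ differs from its tangent at $z$ by $3z(x-z)^2+(x-z)^3$. By (C.2), the $i$th coordinate of $S_1\mu-\mu$ is therefore $3\kappa h^2Z_i+o(h^2)$, uniformly over $|Z_i|\le1-h$. The remaining coordinates are $O(h^2)$ and form a fraction $O(h)$ of the total. Hence $\|h^{-2}R\mu+3\kappa Z\|_n\to0$. Since $E(XZ)=1/3$ and $E(U_1Z)=0$,
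\[
b=\sqrt n\,h^2\{-\kappa/\tau+o_p(1)\},\qquad c=o_p(\sqrt n\,h^2).
\]
Substitute these in (C.6), where $|Ry|^2=RSS_0$, and use $RSS_1/n\to1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Anselone(1971)]{Anselone}
Anselone PM (1971) Collectively compact operator approximation theory and applications to integral equations. Prentice-Hall

\bibitem[Breiman and Friedman(1985)]{BF}
Breiman L, Friedman JH (1985) Estimating optimal transformations for multiple regression and correlation. J Amer Statist Assoc 80:580--598

\bibitem[Buja et~al(1989)]{BHT}
Buja A, Hastie T, Tibshirani R (1989) Linear smoothers and additive models. Ann Statist 17:453--555

\bibitem[Cohen et~al(2013)]{CDL}
Cohen A, Davenport MA, Leviatan D (2013) On the stability and accuracy of least squares approximations. Found Comput Math 13:819--834

\bibitem[Fan and Huang(2005)]{FH}
Fan J, Huang T (2005) Profile likelihood inferences on semiparametric varying-coefficient partially linear models. Bernoulli 11:1031--1057

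\bibitem[Fan and Jiang(2005)]{FJ}
Fan J, Jiang J (2005) Nonparametric inferences for additive models. J Amer Statist Assoc 100:890--907

\bibitem[Fan et~al(2001)]{FZZ}
Fan J, Zhang C, Zhang J (2001) Generalized likelihood ratio statistics and Wilks phenomenon. Ann Statist 29:153--193

\bibitem[Mammen et~al(1999)]{MLN}
Mammen E, Linton O, Nielsen J (1999) The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. Ann Statist 27:1443--1490

\bibitem[Mandal(2019)]{Mandal}
Mandal A (2019) An optimal test for the additive model with discrete or categorical predictors. arXiv:1906.06828

\bibitem[Opsomer(2000)]{O00}
Opsomer JD (2000) Asymptotic properties of backfitting estimators. J Multivariate Anal 73:166--179

\bibitem[Opsomer and Ruppert(1997)]{OR97}
Opsomer JD, Ruppert D (1997) Fitting a bivariate additive model by local polynomial regression. Ann Statist 25:186--211

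\bibitem[Opsomer and Ruppert(1999)]{OR99}
Opsomer JD, Ruppert D (1999) A root-$n$ consistent backfitting estimator for semiparametric additive modeling. J Comput Graph Statist 8:715--732

\bibitem[Rice(1986)]{Rice}
Rice J (1986) Convergence rates for partially splined models. Statist Probab Lett 4:203--208

\bibitem[Speckman(1988)]{Speckman}
Speckman P (1988) Kernel smoothing in partial linear models. J Roy Statist Soc Ser B 50:413--436

\bibitem[Tropp(2012)]{Tropp}
Tropp JA (2012) User-friendly tail bounds for sums of random matrices. Found Comput Math 12:389--434

\bibitem[Vainikko(1981)]{Vainikko}
Vainikko GM (1981) Regular convergence of operators and the approximate solution of equations. J Soviet Math 15:675--705

\bibitem[Wei and Liu(2012)]{WL}
Wei C, Liu C (2012) Statistical inference on semi-parametric partial linear additive models. J Nonparametr Stat 24:809--823

\bibitem[Yu et~al(2011)]{YMP}
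Yu K, Mammen E, Park BU (2011) Semi-parametric regression: efficiency gains from modeling the nonparametric part. Bernoulli 17:736--748

\end{thebibliography}

\end{document}
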